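# Unavoidable Bias of Minimum-Distance Ellipse Fitting

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider fitting an ellipse by minimizing the sum, over the data, of a point-to-ellipse cost that does not depend on the noise level. For isotropic Gaussian noise and costs satisfying mild regularity and nontriviality conditions, we prove lower bounds on the bias that remains when the number of points tends to infinity. For translation-invariant costs the exponent is sharp. If a noncircular ellipse is sampled with a generic density on an arc containing an end of its major axis, the bias is at least $\exp(-(\delta^2+o(1))/2\sigma^2)$ along a sequence of noise levels $\sigma\to0$, where $\delta$ is the distance from that end to the nearer focus. An explicit cost has bias $O(\exp(-\delta^2/2\sigma^2))$. Without invariance, a lower bound of the form $\exp(-K/\sigma^2)$ still holds along a sequence, for generic ellipses and densities.**

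***Index Terms*—Conic, ellipse, curve fitting, statistical bias, lower bound, renormalization.**

## I. Introduction

Circular objects appear in images as ellipses, and measurements of their position and pose inherit the errors of the fitted curves. Random errors can be averaged away by using more edge points, but systematic errors cannot.

Kanatani [1] observed that passing close to the observed points and passing through the true points are the same goal for a line but different goals for a conic. He argued that even the geometric distance is the wrong measure of fit, and proposed *renormalization*, which adjusts to the unknown noise level. Later work related renormalization to minimization [2] and removed the leading bias term while keeping the optimal leading variance [3], [4]. Adjusted least squares is exactly consistent under Gaussian noise, even of unknown level [5], [6]; see [7] for general algebraic sets with known noise covariance. These methods either require the noise level or determine it from an additional equation. The authors of [4] call their approach "non-minimization."

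This leaves open whether minimization has to be abandoned. Particular costs are known to be biased by an amount of order $\sigma^2$ [1], [8], but a better distance might exist. To our knowledge, no lower bound covering arbitrary distances has been given.

In this correspondence we give such bounds, under the conditions on the cost stated in Sections II and VI.

- For translation-invariant costs, a noncircular ellipse, and generic sampling of an arc containing an end of the major axis, the best exponential rate of decay of the bias is $\exp(-\delta^2/2\sigma^2)$. Here $\delta$ is the distance from the ellipse to its foci (Propositions 1 and 3).
- Without invariance, the bias for a generic ellipse and generic sampling is still nonzero except at isolated noise levels. It is at least $\exp(-K/\sigma^2)$ for some $K$ along a sequence $\sigma\to0$ (Proposition 4).
- If the noise level is made a further variable of an invariant cost, the true noncircular ellipse and the true noise level cannot always form a nondegenerate minimum (Proposition 5).

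In each case the obstruction comes from the foci, which a line does not have.

## II. Minimum-Distance Fitting and the Model of Noise

We write an ellipse as

$$q(x;\theta)=(x-o,A(x-o))-1=0,\tag{1}$$

where $o$ is the center, $A$ is symmetric positive definite, and $\theta=(o,A)$ ranges over an open set $\Theta\subset\mathbb R^5$. The semiaxes are $a\ge b$. We put

$$c=\sqrt{a^2-b^2},\qquad \delta=a-c,$$

and call the ends of the major axis the *vertices*.

Let $\bar\theta$ be the true ellipse, and let $\Gamma$ be a closed arc of it of positive length, possibly the whole curve. We observe $x_\alpha=p_\alpha+\sigma\varepsilon_\alpha$, $\alpha=1,\dots,N$. The true points $p_\alpha$ have density $w$ with respect to arc length $d\ell$ on $\Gamma$, the $\varepsilon_\alpha$ are standard Gaussian vectors, and all are independent. Densities are positive and continuous, and the set of them carries the supremum norm. A property holds for *generic* $w$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem, such $w$ are dense.

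A *cost* is a function $\rho(x;\theta)$, independent of $\sigma$, such that $\rho(\cdot;\theta)$ belongs to the space $\mathcal B$ with norm

$$\|\phi\|=\int_{\mathbb R^2}|\phi(x)|e^{-|x|}\,dx .$$

The fit minimizes $N^{-1}\sum_\alpha\rho(x_\alpha;\theta)$. As $N\to\infty$, this average converges to

$$J_\sigma(\theta)=\int_\Gamma R(\sigma,p;\theta)\,w(p)\,d\ell,\qquad R(\sigma,\cdot\,;\theta)=G_\sigma*\rho(\cdot;\theta),\tag{2}$$

where $G_\sigma$ is the density of $\sigma\varepsilon_\alpha$. We define the *asymptotic bias* by

$$\beta(\sigma)=\inf\{|\theta-\bar\theta| : \theta\text{ is a local minimizer of }J_\sigma\},\tag{3}$$

with $\inf\emptyset=\infty$. A lower bound on $\beta$ therefore applies whichever local minimum is selected.

For Proposition 1 we assume the following.

- **(A1)** The cost is translation invariant: $\rho(x;o,A)$ depends only on $x-o$ and $A$.
- **(A2)** $\|\rho(\cdot;\theta)-\rho(\cdot;\bar\theta)\|\le C|\theta-\bar\theta|$ for $\theta$ near $\bar\theta$.
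- **(A3)** There is no neighborhood of $\Gamma$ on which $\rho(\cdot;\bar\theta)$ is almost everywhere constant.

Condition (A3) holds for any continuous cost that vanishes exactly on the ellipse. All three conditions hold for the geometric distance, its square, and its Huber and Tukey versions. They also hold for the squared algebraic distance normalized by the trace, determinant, or Euclidean norm of $A$. The Sampson cost $q^2/|\nabla q|^2$ has infinite expectation because of its pole at the center, but its truncations are included. No smoothness in $x$ is required.

## III. Lower Bound on the Bias

*Proposition 1:* Suppose that $\bar\theta$ is not a circle, that $\Gamma$ contains a vertex, and that (A1)–(A3) hold. Then, for generic $w$,

$$\limsup_{\sigma\to0}\,2\sigma^2\log\beta(\sigma)\ \ge\ -\delta^2,\tag{4}$$

and the zeros of $\beta$ have no accumulation point in $(0,\infty)$.

Isolated zeros can occur, because a cost can be tuned to one noise level $\sigma_0$. The polynomial cost $e^{-\sigma_0^2\Delta/2}q^2$, as used in adjusted least squares [5], gives $R=q^2$ at $\sigma=\sigma_0$.

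We deduce Proposition 1 from the following statement, proved in Section IV.

*Proposition 2:* Let $\Gamma$ be an arc of a noncircular ellipse containing a vertex. Let $\rho$ be locally integrable on the plane, and let $D>\delta$. Suppose that $\nabla(\eta*\rho)=0$ on $\Gamma$ for every smooth radial function $\eta$ with support in $\{|x|<D\}$. Then $\rho$ is almost everywhere constant in a neighborhood of $\Gamma$.

We also need a classical fact about Laplace transforms.

*Lemma 1:* Let $F(\lambda)=\int_0^\infty e^{-\lambda u}h(u)\,du$ converge absolutely for $\lambda>0$. If $F(\lambda)=O(e^{-\lambda u_0})$ as $\lambda\to\infty$, then $h=0$ almost everywhere on $(0,u_0)$.

*Proof:* The function $\int_0^{u_0}e^{\lambda(u_0-u)}h(u)\,du$ is entire of exponential type. It is bounded for $\operatorname{Re}\lambda\le0$, and by hypothesis on the positive real axis. The Phragmén–Lindelöf theorem in the two remaining quadrants shows that it is bounded, hence constant. Letting $\lambda\to-\infty$ shows that the constant is zero, and uniqueness of the Fourier transform finishes the proof. ∎

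*Proof of Proposition 1:* By (A1), $J_\sigma$ is smooth in $o$, with gradient $-\int_\Gamma\nabla_xR\,w\,d\ell$. This gradient vanishes at a local minimizer. For $p\in\Gamma$ we have $|\nabla G_\sigma(x-p)|\le C_\sigma e^{-|x|}$, where $C_\sigma=O(\sigma^{-3})$ as $\sigma\to0$. Hence, by (A2),

$$\Big|\int_\Gamma\nabla_xR(\sigma,p;\bar\theta)\,w\,d\ell\Big|\le C\,C_\sigma\,\beta(\sigma)\tag{5}$$

whenever $\beta(\sigma)$ is below a fixed constant. In polar coordinates about $p$, the integral in (5) equals

$$\frac1{2\pi\sigma^4}\int_0^\infty\Lambda_w(r)\,r^2e^{-r^2/2\sigma^2}dr,\qquad 
\Lambda_w(r)=\int_\Gamma\int_{|e|=1}\rho(p+re;\bar\theta)\,e\,de\;w(p)\,d\ell .\tag{6}$$

The map $w\mapsto\Lambda_w$ is linear and bounded from $C(\Gamma)$ to $L^1(re^{-r}dr)$. Therefore

$$L_D=\{w\in C(\Gamma):\Lambda_w=0\text{ almost everywhere on }(0,D)\}$$

is a closed linear subspace. For smooth radial $\eta$ of compact support,

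$$\int_\Gamma\nabla(\eta*\rho(\cdot;\bar\theta))\,w\,d\ell=-\int_0^\infty\Lambda_w(r)\eta'(r)\,r\,dr .$$

If $L_D$ were all of $C(\Gamma)$ for some $D>\delta$, Proposition 2 would thus contradict (A3). So $L_D$ is a proper subspace for every $D>\delta$. Any nonempty open set of densities spans $C(\Gamma)$, so the densities in $L_D$ form a nowhere dense set.

If (4) fails, then $\beta(\sigma)=O(e^{-D^2/2\sigma^2})$ for some $D>\delta$. Apply Lemma 1 to (5) and (6), with $u=r^2/2$ and $\lambda=\sigma^{-2}$. It gives $w\in L_D$. Hence (4) holds for every density outside $\bigcup_{n\ge1}L_{\delta+1/n}$.

For such a density, (6) is an analytic function of $\sigma>0$, and it is not identically zero by Lemma 1. By (5), every zero of $\beta$ is a zero of this function. ∎

The equation $\Lambda_w=0$ is a version, for a limited range of radii, of the *balance law* of Magnanini and Sakaguchi [9] for critical points that stay fixed under the heat flow. Proposition 2 says that this law cannot hold nontrivially along the arc once the circles reach past a focus.

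## IV. The Obstruction at the Focus

We turn the hypothesis of Proposition 2 into Cauchy data for the wave equation. We then solve that Cauchy problem along the major axis and show that the solution is singular at the focus.

We use the Holmgren–John uniqueness theorem [10], [11] in the following form.

> Let $Z$ be a smooth solution of $Z_{tt}=\Delta Z$ in $(-T,T)\times\Omega$, where $\Omega\subset\mathbb R^2$ is open. Suppose that $Z$ and its normal derivative vanish on $(-T,T)\times\Gamma'$ for a smooth arc $\Gamma'\subset\Omega$. Then $Z(t,x)=0$ whenever $x$ is joined to $\Gamma'$ by a path in $\Omega$ of length less than $T-|t|$.

Choose axes so that the ellipse is $p(s)=(a\cos s,b\sin s)$, with $(a,0)\in\Gamma$. Let $n=(n_1,n_2)$ be the outward unit normal. Introduce elliptic coordinates by

$$z=x_1+ix_2=c\cosh(\mu+i\nu),\qquad a=c\cosh\mu_0,\quad b=c\sinh\mu_0,\quad m=\mu-\mu_0,\tag{7}$$

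with $\mu\ge0$. The ellipse is $m=0$, and the *focal segment* joining the foci is $\mu=0$. For complex $s$, put

$$\zeta(s)=c\cosh(\mu_0+is),\qquad\zeta^*(s)=c\cosh(\mu_0-is),$$

$$r^2(x,s)=(z-\zeta(s))(\bar z-\zeta^*(s)).\tag{8}$$

For real $s$ this is $|x-p(s)|^2$. For a smooth function $g$ on $\mathbb R$, define

$$M_g(t,r^2)=\frac1\pi\int_0^\pi g(t+r\cos\varphi)\,d\varphi .$$

*Lemma 2:* Let $g$ be smooth and let $c<\xi_0<a$. There are a neighborhood $\Omega$ of $I=[\xi_0,a]\times\{0\}$ and a smooth solution $W_g$ of the wave equation on $\mathbb R\times\Omega$ such that

$$W_g=0,\qquad\partial_nW_g=g(t)\,n_1\tag{9}$$

on the part of the ellipse in $\Omega$. At $x=(\xi,0)\in I$, where $\xi=c\cosh\mu$,

$$W_g(t,x)=-b\int_0^{\mu_0-\mu}M_g\big(t,r^2(x,i\tau)\big)\cosh\tau\,d\tau .\tag{10}$$

*Proof:* For polynomial $g$ we use the classical complex form of Riemann's method [12]. We then deform the path of integration so that $g$ is evaluated only at real arguments.

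*1) Polynomial $g$.* In this case $M_g$ is a polynomial in $t$ and $r^2$. Off the focal segment, set

$$W_g(t,x)=\frac b{2i}\int_{s_-}^{s_+}M_g\big(t,r^2(x,s)\big)\cos s\,ds,\qquad s_\pm=\nu\pm im .\tag{11}$$

The integrand is entire in $s$. For real $s$, the factor $M_g$ is the average of the plane waves $g(t+(e,x-p(s)))$ over unit vectors $e$. It therefore solves the wave equation in $(t,x)$, and by analytic continuation it does so for all $s$.

We have $\zeta(s_-)=z$ and $\zeta^*(s_+)=\bar z$. Locally, $s_-$ is holomorphic in $z$ and $s_+$ is holomorphic in $\bar z$. Applying $\partial_z$ to (11) gives the endpoint term $-(b/2i)g(t)\cos(s_-)\,s_-'(z)$, which $\partial_{\bar z}$ annihilates. The differentiated integrand contains the factor $\bar z-\zeta^*(s)$, so applying $\partial_{\bar z}$ gives no endpoint term. Thus $\Delta=4\partial_z\partial_{\bar z}$ passes under the integral, and $W_g$ solves the wave equation.

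Near the ellipse, $W_g=b\,g(t)\,m\cos\nu+O(m^2)$. On it, $\partial_nm=1/|p'(\nu)|$ and $n_1=b\cos\nu/|p'(\nu)|$. This gives (9). Setting $\nu=0$ and $s=i\tau$ gives (10).

*2) A path on which $r^2$ is real.* For $x=(\xi,0)\in I$,

$$r^2(x,i\tau)=c^2\cosh^2\tau-2a\xi\cosh\tau+\xi^2+b^2 .\tag{12}$$

Since $\cosh m<\cosh\mu_0\cosh\mu=a\xi/c^2$, this function has negative derivative for $0<\tau\le|m|$. It decreases from $(a-\xi)^2$ to $0$ on $[0,|m|]$. At $s=0$ we have $\partial_sr^2=0$ and $\partial_s^2r^2=2(a\xi-c^2)>0$.

For $x$ near $I$, the implicit function theorem gives a real critical point $s_0(x)$ near $0$, analytic in $x$. Then $x=p(s_0)+d(x)n$ with $d$ real and analytic, and

$$r^2(x,s)=d(x)^2+(s-s_0(x))^2H(x,s),$$

where $H$ is analytic in $(x,s)$ and holomorphic in $s$. By (12), $H>0$ on the compact set

$$\Sigma=\{(x,i\tau):x\in I,\ |\tau|\le|m(x)|\}.$$

Define $u=(s-s_0)\sqrt H$ near $\Sigma$, so that $r^2=d^2+u^2$. For fixed $x\in I$, the function $u(x,i\tau)/i$ increases from $-|d|$ to $|d|$ with nonzero derivative. The map $(x,s)\mapsto(x,u)$ is thus injective on $\Sigma$ and a local diffeomorphism at each point of $\Sigma$. By compactness, it is an analytic diffeomorphism on a neighborhood of $\Sigma$. Write its inverse as $s(x,u)$.

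On a small connected neighborhood $\Omega$ of $I$, we have $u(x,s_\pm(x))=\pm id(x)$. Indeed, the two sides are analytic, have equal squares, and agree on $I$, where $d\not\equiv0$. After shrinking $\Omega$, we may therefore integrate (11) along $\lambda\mapsto s(x,i\lambda d(x))$, $-1\le\lambda\le1$. On this path $r^2=d^2(1-\lambda^2)$, so

$$W_g(t,x)=\int_{-1}^1\!\int_0^\pi g\big(t+d(x)\sqrt{1-\lambda^2}\cos\varphi\big)\,k(x,\lambda)\,d\varphi\,d\lambda,\tag{13}$$

where $k$ is analytic and independent of $g$.

*3) Smooth $g$.* Define $W_g$ by (13). Approximate $g$ and its first two derivatives by polynomials, uniformly on compact intervals. The wave equation, (9), and (10) all pass to the limit. ∎

*Proof of Proposition 2:* Fix $T\in(\delta,D)$ and a smooth radial mollifier $\eta$ supported in $\{|x|<D-T\}$. Let $\eta_t$ solve the wave equation with initial value $\eta$ and zero initial velocity. It is smooth and radial, and for $|t|<T$ it is supported in $\{|x|<D\}$. The function

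$$V(t,x)=(\eta_t*\rho)(x)$$

is a smooth solution of the wave equation on $\mathbb R\times\mathbb R^2$, and it is even in $t$.

By hypothesis, $\nabla V=0$ on $(-T,T)\times\Gamma$. Hence $V=f(t)$ there, where $f(t)=V(t,(a,0))$. Put $g=f''$. Differentiating $\nabla V=0$ along $\Gamma$ shows that the spatial Hessian of $V$ annihilates the tangent. The Hessian therefore equals $(\Delta V)nn^\top=g(t)nn^\top$.

It follows that $\partial_1V$ has the Cauchy data (9) on $(-T,T)\times\Gamma$. Apply the uniqueness theorem to $\partial_1V-W_g$, with $\xi_0$ arbitrarily close to $c$. We find that $\partial_1V(t,(\xi,0))$ is given by (10) for all $c<\xi<a$ and $|t|<T-\delta$.

Now differentiate (10) in $\xi$. At the upper limit, $M_g=g(t)$, and $d\mu/d\xi=(\xi^2-c^2)^{-1/2}$. The derivative of the integrand is bounded, by (12) and the inequality

$$|\partial M_g/\partial(r^2)|\le\tfrac14\max_{[t-\delta,\,t+\delta]}|g''|,\qquad 0\le r\le\delta .$$

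Consequently,

$$\partial_1^2V(t,(\xi,0))=\frac{b\cosh(\mu_0-\mu)}{\sqrt{\xi^2-c^2}}\;g(t)+O(1)\qquad(\xi\downarrow c).\tag{14}$$

The left side is bounded, since $V$ is smooth at the focus. Thus $g(t)=0$ for $|t|<T-\delta$. As $f$ is even, it is constant on this interval.

A second application of the uniqueness theorem, to $V-f(0)$, shows that $V(0,\cdot)=\eta*\rho$ is constant on $\{x:\operatorname{dist}(x,\Gamma)<T-\delta\}$. This set does not depend on $\eta$. Letting $\eta$ shrink to a point proves the proposition. ∎

## V. A Cost That Attains the Bound

The squared distance to a line vanishes on the line together with its gradient, and its Laplacian is $2$. The function with the same properties near an analytic curve is known in potential theory, up to a constant factor, as the *modified Schwarz potential*. Its form for an ellipse and its singularities at the foci are classical [13], [14]. We use it as a cost to show that (4) is sharp.

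For a noncircular ellipse $\theta$, in its own coordinates (7), define

$$U(x;\theta)=(a^2\sin^2\nu+b^2\cos^2\nu)\sinh^2m+ab\,(\sinh m\cosh m-m).\tag{15}$$

*Proposition 3:* The cost $U$ is nonnegative, vanishes exactly on the ellipse, and satisfies (A1)–(A3). Let $\mathcal K$ be a compact neighborhood of $\bar\theta$ consisting of noncircular ellipses. For any arc $\Gamma$ and density $w$, there is a constant $C$ such that, for all small $\sigma$, every minimizer $\theta_\sigma$ of $J_\sigma$ over $\mathcal K$ satisfies

$$|\theta_\sigma-\bar\theta|\le Ce^{-\delta^2/2\sigma^2},\qquad\delta=\delta(\bar\theta).\tag{16}$$

In particular, $\beta(\sigma)=O(e^{-\delta^2/2\sigma^2})$.

*Proof:* Clearly $U=0$ for $m=0$ and $U>0$ for $m>0$. For $m<0$ we have $\tanh|m|\le\tanh\mu_0=b/a$. The coefficient of $\sinh^2m$ is then at least $b^2\ge ab\tanh|m|$, which gives $U\ge ab(|m|-\tanh|m|)>0$.

The function $U$ is jointly continuous and grows quadratically in $x$. Direct differentiation off the focal segment gives

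$$2\partial_zU=\bar z-c\cosh(2\mu_0-\mu-i\nu).$$

So $\Delta U=2$ there, and $\nabla U$ stays bounded near the segment, including its ends. Across the segment, $\partial_2U$ jumps by $-(4ab/c^2)\sqrt{c^2-x_1^2}$. Thus, as a distribution,

$$\Delta U=2-2\pi ab\,\omega_\theta,\tag{17}$$

where $\omega_\theta$ is the probability measure on the focal segment with density $2\sqrt{c^2-x_1^2}/(\pi c^2)$. By Liouville's theorem,

$$U(x;\theta)=P_\theta(x)-ab\int\log|x-y|\,d\omega_\theta(y)$$

for a quadratic polynomial $P_\theta$. Its coefficients are smooth in $\theta$, since they are determined by values away from the segment. The measure $\omega_\theta$ is the image of a fixed measure under an affine map that is locally smooth in $\theta$. The map $y\mapsto\log|\cdot-y|$ is locally Lipschitz into $\mathcal B$, because $1/|x|$ is locally integrable. This proves (A2), and (A1) and (A3) are immediate.

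Integrating $\partial_\sigma R=\sigma\,G_\sigma*\Delta U$ and using (17), we obtain

$$J_\sigma(\theta)=J_0(\theta)+\sigma^2-T_\sigma(\theta),\qquad J_0(\theta)=\int_\Gamma U(p;\theta)\,w\,d\ell,\tag{18}$$

where

$$T_\sigma(\theta)=\frac{ab}2\int_\Gamma\!\int E_1\Big(\frac{|p-y|^2}{2\sigma^2}\Big)d\omega_\theta(y)\,w(p)\,d\ell,\qquad E_1(u)=\int_u^\infty\frac{e^{-v}}v\,dv .$$

We claim that $J_0(\theta)\ge\kappa|\theta-\bar\theta|^2$ on $\mathcal K$ for some $\kappa>0$. Away from $\bar\theta$ this follows by compactness, since distinct ellipses share at most four points. Near $\bar\theta$, (15) bounds $U(p;\theta)$ below by a positive multiple of $q(p;\theta)^2$. It remains to check that no derivative $(v,\nabla_\theta q(\cdot;\bar\theta))$ with $v\neq0$ vanishes on $\Gamma$. If one did, it would be a multiple of $q(\cdot;\bar\theta)$. Evaluation at the center shows that the multiple is zero, and (1) then forces $v=0$. This proves the claim.

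Put $\epsilon=|\theta_\sigma-\bar\theta|$. Since $J_\sigma(\theta_\sigma)\le J_\sigma(\bar\theta)$,

$$\kappa\epsilon^2\le T_\sigma(\theta_\sigma)-T_\sigma(\bar\theta).\tag{19}$$

The part of $\Gamma$ in any disk of radius $r$ has length at most $2\pi r$. Hence $0\le T_\sigma\le C\int_0^\infty E_1(r^2/2\sigma^2)\,dr=O(\sigma)$ on $\mathcal K$, and so $\epsilon\to0$.

Distance to the boundary is concave inside a convex region, so on the true focal segment it is least at the foci, where it equals $\delta$. If $|\theta-\bar\theta|\le\epsilon$, the focal segment of $\theta$ is therefore at distance at least $\delta-C\epsilon$ from $\Gamma$. Since $E_1(u)\le e^{-u}/u=|E_1'(u)|$, for such $\theta$ we get

$$|\nabla_\theta T_\sigma|\le Ce^{-(\delta-C\epsilon)^2/2\sigma^2}.$$

With (19), this gives $\epsilon\le Ce^{-(\delta-C\epsilon)^2/2\sigma^2}$. It follows first that $\epsilon/\sigma^2\to0$, and then that (16) holds. ∎

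By continuity and quadratic growth, the uniform law of large numbers applies to $U$ on $\mathcal K$. Thus (16) holds almost surely for every limit point of the sample fits as $N\to\infty$.

The same distance $\delta$ is the threshold for bounded noise. If isotropic noise is confined to a disk of radius less than $\delta$, then (17) and the mean value property show that the expected cost differs from $J_0$ by a constant near $\bar\theta$. So $\bar\theta$ is a strict local minimizer for $U$. Now let $D>\delta$ and let $\Gamma$ contain a vertex. For every cost satisfying (A1) and (A3), Proposition 2 supplies a density $w$ and a smooth isotropic noise of radius less than $D$ for which $\bar\theta$ is not even stationary.

*Example:* The simulation in [1] uses the upper half of $x^2+4y^2=1$. This arc contains the vertices, and $\delta=1-\sqrt3/2\approx0.134$. The factor $e^{-\delta^2/2\sigma^2}$ is about $2\times10^{-10}$ at $\sigma=0.02$, $5\times10^{-5}$ at $\sigma=0.03$, and $3\times10^{-2}$ at $\sigma=0.05$. These figures show only the exponential scale, since we have not evaluated $C$. In general $\delta=b^2/(a+c)$, so for a slender ellipse the relevant length is much smaller than the minor axis.

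Let $d$ be the outward signed distance and $\chi$ the curvature. Expanding $\Delta U=2$ gives $U=d^2-\chi d^3/3+O(d^4)$. Of two equally distant points, $U$ charges more for the one on the concave side, although that is where the data density is higher [1, Fig. 2]. This agrees with Collett's observation [15] that the convex side receives more total probability. Confocal coordinates have been used before in ellipse fitting, to approximate the geometric distance [16].

## VI. More General Costs

A cost written in N-vectors, as in [1], depends on the image origin. We now drop translation invariance and assume the following on the open set $\Theta$.

- **(B1)** The map $\theta\mapsto\rho(\cdot;\theta)\in\mathcal B$ has a locally Hölder continuous derivative.
- **(B2)** This map is not constant on any nonempty open set.

*Proposition 4:* Under (B1) and (B2), there is an open dense set of ellipses $\bar\theta\in\Theta$ with the following property. For every arc $\Gamma$ and an open dense set of densities $w$, the zeros of $\beta$ have no accumulation point in $(0,\infty)$, and

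$$\beta(\sigma)\ge e^{-K/\sigma^2}$$

along a sequence $\sigma\to0$. Here $K<\infty$ may depend on $\rho$, $\bar\theta$, $\Gamma$, and $w$.

The proof uses the fact that the estimating equations of a minimization form a gradient. That this is a real restriction for vector parameters is known from Osband's principle [17], and it can cause a loss of efficiency [18]. Here it causes a loss of consistency.

We continue a noncircular ellipse to the complex curve $p(s)$, $s\in\mathbb C$, and treat $z=x_1+ix_2$ and $z^*=x_1-ix_2$ as independent coordinates. On the curve they equal $\zeta(s)$ and $\zeta^*(s)$. At $s_*=i\mu_0$,

$$\zeta=c,\qquad\zeta'=0,\qquad\zeta''\ne0,\qquad{\zeta^*}'\ne0 .$$

This is the point where the complex line $z=c$ through the focus touches the curve. In the coordinates $X=z-c$ and $Y=z^*-\zeta^*(s_*)$, the curve and the Laplacian are

$$X=\kappa_0Y^2+O(Y^3),\quad\kappa_0\ne0,\qquad\Delta=4\partial_X\partial_Y .\tag{20}$$

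If a holomorphic function $\Psi(t,x)$ vanishes on the curve, then $\nabla\Psi(t,p(s))=B(t,s)\nabla q(p(s))$ for a holomorphic $B$, because $\nabla q$ never vanishes on the curve. By the *order* of $B$ we mean the least power of $s-s_*$ whose coefficient is not identically zero in $t$.

*Lemma 3:* Let $\Psi\not\equiv0$ be holomorphic on $\{\operatorname{Re}t>0\}\times\mathbb C^2$, solve $\Psi_t=\Delta\Psi$, and vanish on the curve. Then the order of $B$ is finite and even.

*Proof:* Expand $\Psi$ in monomials $X^jY^k$, with coefficients depending on $t$, and give $X^jY^k$ the weight $2j+k$. Let $P$ be the nonzero part of least weight $l$. Then $l\ge1$, since $\Psi$ vanishes at $X=Y=0$.

The operator $\partial_X\partial_Y$ lowers weight by three, while $\partial_t$ does not lower it. Hence $P_{XY}=0$, that is,

$$P=\alpha_1(t)X^{l/2}+\alpha_2(t)Y^l,$$

where the first term is absent if $l$ is odd. Vanishing on the curve gives $P(t,\kappa_0Y^2,Y)=0$. Therefore $l$ is even and $\alpha_1\not\equiv0$. On the curve,

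$$B\,q_X=\Psi_X=\tfrac l2\,\alpha_1(t)\,\kappa_0^{l/2-1}Y^{l-2}+O(Y^{l-1}).$$

At $s_*$ we have $q_Y=0$ by (20), and so $q_X\ne0$. Since $Y$ is a local coordinate on the curve, $B$ has order $l-2$. ∎

*Proof of Proposition 4:* Let $\mathcal N$ be the set of $\theta\in\Theta$ such that $\nabla_\theta R(\sigma,p;\theta)=0$ for all $\sigma>0$ and all $p$ on the ellipse $\theta$. It is closed in $\Theta$. We first show that it has empty interior.

Otherwise $\mathcal N$ contains a ball of noncircular ellipses. Fix $\theta$ in this ball, put $t=\sigma^2/2$, and define

$$\Psi_v=(v,\nabla_\theta R),\qquad q_v=(v,\nabla_\theta q)$$

for $v\in\mathbb R^5$, and by linearity for $v\in\mathbb C^5$. Each $\Psi_v$ is the Gaussian convolution of an element of $\mathcal B$. It is therefore a holomorphic solution of the heat equation on $\{\operatorname{Re}t>0\}\times\mathbb C^2$. It vanishes on the real ellipse, hence on the complex curve. Let $B_v$ be the associated function.

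Fix a real $t>0$ and consider the manifold of real pairs $(p,\theta')$ with $q(p;\theta')=0$ and $\theta'$ in the ball. Since $\nabla_\theta q\ne0$ there, its projection to $p$ is a submersion. On this manifold $\nabla_\theta R=0$, so locally $R=\phi(p)$ for a $C^1$ function $\phi$. Differentiating along the manifold gives $\nabla_xR=\nabla\phi(p)$. Thus $\nabla_xR$ is also locally constant along each fiber. The tangent vectors to a fiber are the $v$ with $q_v(p)=0$, so

$$q_v(p(s))=0\ \Longrightarrow\ B_v(t,s)=0\qquad(s\text{ real}).$$

The direction $v_0$ that rescales $A$ and fixes $o$ has $q_{v_0}=1$ on the ellipse. By linearity and analytic continuation,

$$B_v(t,s)=q_v(p(s))\,B_{v_0}(t,s)\qquad\text{for all }v\text{ and }s.\tag{21}$$

Translation along the minor axis makes $q_v(p(s))$ a nonzero multiple of $\sin s$. Hence some complex $v_1$ has $q_{v_1}(p(s))=\sin s-\sin s_*$. This has a simple zero at $s_*$, since $\cos s_*=\cosh\mu_0\neq0$.

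If $\Psi_{v_0}\not\equiv0$, then $B_{v_0}$ has even order by Lemma 3. By (21), $B_{v_1}$ then has odd order, contradicting the same lemma. So $\Psi_{v_0}\equiv0$. Now (21) gives $B_v\equiv0$, and Lemma 3 gives $\Psi_v\equiv0$, for every $v$. Letting $t\to0$ shows that $\nabla_\theta\rho(\cdot;\theta)=0$. This holds throughout the ball, contrary to (B2).

Now take $\bar\theta$ in the open dense set $\Theta\setminus\mathcal N$. For some $\sigma_1$, the analytic function $p\mapsto\nabla_\theta R(\sigma_1,p;\bar\theta)$ is not identically zero on the ellipse, and hence not on $\Gamma$. Therefore $\nabla J_{\sigma_1}(\bar\theta)\ne0$ for an open dense set of densities $w$. Fix such a density. In polar coordinates,

$$\nabla J_\sigma(\bar\theta)=\frac1{2\pi\sigma^2}\int_0^\infty\Big(\int_\Gamma\int_{|e|=1}\nabla_\theta\rho(p+re;\bar\theta)\,de\;w\,d\ell\Big)re^{-r^2/2\sigma^2}dr .\tag{22}$$

This is analytic in $\sigma>0$ and not identically zero. By Lemma 1, it cannot be $O(e^{-K/\sigma^2})$ for every $K$.

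On the other hand, $\nabla J_\sigma$ vanishes at local minimizers. If $\gamma$ is a Hölder exponent in (B1), then

$$|\nabla J_\sigma(\bar\theta)|\le C'_\sigma\,\beta(\sigma)^\gamma$$

whenever $\beta(\sigma)$ is small, where $C'_\sigma=O(\sigma^{-2})$ as $\sigma\to0$. Both assertions follow. ∎

Renormalization estimates the noise level along with the conic. One might try to imitate this by minimizing a cost $\rho(x;\theta,\tau)$ jointly in $\theta$ and a trial noise level $\tau$. The same complex point obstructs this.

*Proposition 5:* Let $\bar\theta$ be noncircular and let $\Gamma$ be any arc. Let $\rho(x;\theta,\tau)$ be translation invariant, with $\tau\mapsto\rho(\cdot;\bar\theta,\tau)\in\mathcal B$ continuously differentiable. Suppose that $(\bar\theta,\sigma)$ is a local minimizer of $J_\sigma(\theta,\tau)$ for every density $w$ and every $\sigma$ in an open interval. Then the Hessian of $J_\sigma$ with respect to the center is zero at $(\bar\theta,\sigma)$, so the minimum is always degenerate.

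*Proof:* Since $w$ is arbitrary, stationarity in $o$ and $\tau$ gives $\nabla_xR=0$ and $\partial_\tau R=0$ on $\Gamma$ at $\tau=\sigma$. Put $F(\sigma,x)=R(\sigma,x;\bar\theta,\sigma)$. Then $F=f(\sigma)$ on $\Gamma$ for some function $f$. The identity $\partial_\sigma R=\sigma\Delta R$ gives $\Delta F=f'(\sigma)/\sigma$ on $\Gamma$.

As $F$ is entire in $x$, both this identity and $F_X=0$ hold on the whole complex curve. Differentiating $F_X=0$ along the curve at $s_*$ and using (20), we get $F_{XY}=0$ there. Hence $f'(\sigma)=0$. The Hessian of $F$ on $\Gamma$, which equals $(\Delta F)nn^\top$, is therefore zero. Its integral against $w$ is the Hessian of $J_\sigma$ in $o$. ∎

## VII. Conclusion

For a line, Gaussian noise adds the constant $\sigma^2$ to the expected squared distance, so the minimizer does not move. We have shown that no cost satisfying our conditions keeps the minimizer in place for ellipses at all noise levels and sampling densities. Adjusted least squares is exactly consistent in the same model [5], [6]. The distinction drawn in [1] and [4] between minimizing a fixed distance and solving noise-adjusted equations is therefore a real difference in what can be achieved.

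For translation-invariant costs, a noncircular ellipse, and an arc containing a vertex, the exponent of the unavoidable bias is exactly $(a-c)^2/2\sigma^2$, in the sense of (4) and (16). We have not determined the best exponent for costs without invariance, for circles, or for arcs that avoid both vertices.
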